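\documentclass[11pt,reqno]{amsart}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Dimension of spaces of positive measures on a Markov chain]
{Lower bounds for the dimension of spaces of positive measures on a Markov chain}
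\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 53B12; Secondary 53A15, 60J10}
\keywords{information geometry, Markov chains, positive measures, $\alpha$-connections, Bregman divergences, Markov embeddings}

\begin{abstract}
Amari's space of positive measures makes every $\alpha$-connection of the probability simplex flat at the cost of one extra dimension. Nakajima has proposed a counterpart of dimension $|\E|-1$ for the space $\W$ of transition probabilities on a strongly connected graph $(\X,\E)$. We ask how large a dually flat manifold must be if it contains $\W$ and induces the Fisher metric and the $\alpha$-connection, for a given $\alpha\neq\pm1$. The answer is exactly $|\E|+|\X|$ if the graph obtained by splitting each state into an entrance and an exit is $6$-edge-connected, as it is for complete graphs with at least five states. If the split graph is $8$-edge-connected, all extensions of this dimension induce the same divergence on $\W$. If the divergence is required to be invariant under Markov embeddings, then on complete graphs with at least eleven states the answer rises to exactly $2\dim\W$. For the connections of Nakajima's $F$-divergences, on graphs with out-degrees at least four, the least dimension is $|\E|$ except for two values of $F'''(1)$.
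\end{abstract}

\maketitle

\section{Introduction}

The space $\W$ of transition probabilities on a strongly connected graph $(\X,\E)$ carries a dually flat structure $(g,\nabla^{(e)},\nabla^{(m)})$, due to Nagaoka \cite{Nagaoka}. This structure is preserved by the Markov embeddings of Wolfer and Watanabe \cite{WW}. To explain its statistical meaning, Nakajima \cite{Nakajima} has begun to carry Amari's theory of positive measures over to Markov chains. He defines $F$-divergences on the space $\F^+$ of positive functions on $\E$, and proves that one of them is a Bregman divergence. The hypersurface $\tilde\W\subset\F^+$ on which the Perron--Frobenius root is one then becomes a dually flat extension of $\W$, of dimension $|\E|-1$. He proposes it as the analogue of the cone of positive measures.

The cone of positive measures on a finite set does more than extend the Kullback--Leibler geometry, which is already flat on the simplex. The $\alpha$-connections with $\alpha\ne\pm1$ are curved on a simplex of dimension at least two, and they become flat on the cone. Their Bregman divergences are the $\alpha$-divergences, which are invariant under Markov embeddings \cite{Amari,AN}. Thus one extra dimension gives both flatness and invariance, for every $\alpha$.

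We study how far Nakajima's construction can be improved in this direction. We allow an arbitrary dually flat manifold containing $\W$, with no assumption on its coordinates or its potential, and we look for the least dimension. Fix $\alpha\neq\pm1$. The best general bound that we know is Marugame's \cite[Proposition 2.3]{Marugame}: the $\alpha$-connection of a dually flat manifold locally has a flat extension of twice the dimension. For $\W$ this gives $2(|\E|-|\X|)$.

We first construct an extension of dimension $|\E|+|\X|$. If the split graph of $(\X,\E)$, defined in \S2, is $6$-edge-connected, then no nonempty open subset of $\W$ has a smaller one. In particular, no choice of Bregman divergence on $\tilde\W$ or $\F^+$ induces the Fisher metric and the $\alpha$-connection on $\W$. If the split graph is $8$-edge-connected, minimality also determines the divergence on $\W$: it is the $\alpha$-divergence of the edge measures minus that of the stationary distributions (Theorem \ref{thm:alpha}).

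Next we impose invariance under Markov embeddings. On the complete graph with at least eleven states, we show that Marugame's doubling then cannot be improved even by one dimension (Theorem \ref{thm:inv}). Finally, we treat the connections induced by Nakajima's own $F$-divergences. If all out-degrees are at least four and $F'''(1)\neq-2,-1$, the least dimension is $|\E|$, so that $\tilde\W$ is too small by exactly one (Theorem \ref{thm:F}). For $\E=\X\times\X$ and $n=|\X|\geq11$, where $\dim\W=n^2-n$ and $\dim\tilde\W=n^2-1$, the results are as follows.
\[
\begin{array}{l|c}
\text{connection on }\W&\text{least dimension of a flat extension}\\ \hline
F\text{-divergence},\ F'''(1)=-1& n^2-1\\
F\text{-divergence},\ F'''(1)\neq-2,-1& n^2\\
\nabla^{(\alpha)},\ \alpha\neq\pm1& n^2+n\\
\nabla^{(\alpha)},\ \alpha\neq\pm1,\text{ with invariant divergence}& 2n^2-2n
\end{array}
\]

Other divergences of power type between Markov chains are studied in \cite{HW,WC}, and the curvature of the Fisher metric for two states is computed in \cite{MQ}. We know of no earlier lower bounds of the present kind. Several of our tools are classical. We describe extensions by pairs of maps into dual vector spaces, following Lauritzen and Marugame (see \cite{Marugame}). The use of the rank of the curvature operator comes from isometric immersions \cite{AK}, and our rigidity argument adapts that of Allendoerfer \cite{Allendoerfer}. What is specific to Markov chains is the verification of the rank conditions and the analysis of invariance.

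In \S2 we fix the notation and prove a general criterion for minimality. The $\alpha$-connections are treated in \S3, invariance in \S4, and the $F$-divergences in \S5. We close in \S6 with some consequences and the cases that remain open.

\section{Transition probabilities and their flat extensions}

Let $\X$ be a set of $n\geq2$ states, and let $\E\subset\X\times\X$ be strongly connected. By the complete graph we mean $\E=\X\times\X$. The space $\W$ consists of the positive functions $w$ on $\E$ with row sums one, and has dimension $m:=|\E|-n$. Let $\mu_w$ be the stationary distribution of $w$. We put $\I:=\E\sqcup\X$ and represent $w$ by the vector $\eta\in\R^\I$ with
\[
\eta_{xy}=\mu_w(x)w(x,y),\qquad \eta_x=\mu_w(x).
\]
Products and powers of vectors are taken componentwise.

The \emph{split graph} has two vertices $x^-,x^+$ for each state, and its set of arcs is $\I$. The arc $x$ runs from $x^-$ to $x^+$, and the arc $(x,y)$ runs from $x^+$ to $y^-$. We call it \emph{$r$-edge-connected} if every partition of its vertices into two nonempty sets is crossed by at least $r$ arcs, counted in both directions. Its space of circulations is
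\[
\textstyle C=\{u\in\R^\I\mid u_x=\sum_yu_{xy}=\sum_yu_{yx}\text{ for all }x\},
\]
and $C^\perp$ consists of the differences, along the arcs, of functions on the vertices. The map $w\mapsto\eta$ identifies $\W$ with $M:=\{\eta\in C\mid \eta>0,\ \sum_x\eta_x=1\}$. The tangent space of $M$ and its annihilator are
\[
\textstyle L:=\{X\in C\mid \sum_xX_x=0\},\qquad K:=L^\perp=C^\perp\oplus\R1_\X .
\]
The \emph{score} of $X\in L$ at $w$ is $S^X:=X\log w$. Scores identify $L$ with the space of functions $S$ on $\E$ such that $\sum_yw(x,y)S(x,y)=0$ for all $x$.

Put $\epsilon_i=1$ for $i\in\E$ and $\epsilon_i=-1$ for $i\in\X$. In Nagaoka's structure, $\nabla^{(m)}$ is the flat connection of $M$, and the potential is $\sum_i\epsilon_i\eta_i\log\eta_i$ \cite{Nagaoka,Nakajima}. Its Bregman divergence is $\D_{\rm KL}(w,w')=\sum_{e\in\E}\eta_e\log(w_e/w'_e)$. The Fisher metric and the cubic tensor are
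\[
g(X,Y)=\sum_{i\in\I}\epsilon_i\frac{X_iY_i}{\eta_i}=\sum_{e\in\E}\eta_eS^X_eS^Y_e,\qquad
T(X,Y,Z)=\sum_{i\in\I}\epsilon_i\frac{X_iY_iZ_i}{\eta_i^2}.
\]
Define $T_{XY}\in L$ by $g(T_{XY},Z)=T(X,Y,Z)$. Throughout, $a:=(1-\alpha)/2$. The $\alpha$-connection is $\nabla^{(\alpha)}=a\nabla^{(m)}+(1-a)\nabla^{(e)}$, and its dual is $\nabla^{(-\alpha)}$. For constant vector fields on $M$,
\begin{equation}\label{eq:alpha}
\nabla^{(\alpha)}_XY=(a-1)T_{XY},\qquad \nabla^{(-\alpha)}_XY=-aT_{XY}.
\end{equation}

Let $U\subset\W$ be open and nonempty, and let $\D$ be a smooth function defined near the diagonal of $U\times U$. Following Eguchi \cite{Eguchi}, we write $\D[XY|Z]$ for the result of differentiating by $X,Y$ in the first variable and by $Z$ in the second, and then restricting to the diagonal. Other brackets have the analogous meaning. We say that $\D$ \emph{induces} $(g,\nabla)$ if $\D$ and its first derivatives vanish on the diagonal and
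\[
g(X,Y)=-\D[X|Y],\qquad g(\nabla_XY,Z)=-\D[XY|Z].
\]
We denote the dual connection of $\nabla$ by $\nabla^*$.

\begin{dfn}
A \emph{flat extension} of $(U,g,\nabla)$ is a dually flat manifold containing $U$ as a submanifold, whose metric restricts to $g$ and whose primal connection projects orthogonally to $\nabla$. The \emph{divergence} of the extension is the restriction of its Bregman divergence to $U\times U$, regarded as a germ along the diagonal.
\end{dfn}

This divergence induces $(g,\nabla)$. In dual affine coordinates it locally has the form
\begin{equation}\label{eq:pair}
\D(p,q)=\psi(p)+\psi^*(q)-\la\xi(p),\xi^*(q)\ra,\qquad (\xi,\xi^*):U\to V\times V^*,
\end{equation}
where $V$ is a vector space of the same dimension as the extension. Whenever a function of this form induces $(g,\nabla)$, we call $(\xi,\xi^*)$ a \emph{dual pair} of codimension $k:=\dim V-m$. It satisfies
\begin{equation}\label{eq:lauritzen}
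g(X,Y)=\la X\xi,Y\xi^*\ra,\qquad g(\nabla_XY,Z)=\la XY\xi,Z\xi^*\ra .
\end{equation}
All our lower bounds are proved for dual pairs. Hence they also apply to Bregman divergences of degenerate or nonconvex potentials.

At a point $p$, let $N\subset V$ be the annihilator of $d\xi^*(L)$, and let $N^*\subset V^*$ be that of $d\xi(L)$. Since $g$ is nondegenerate, $V=d\xi(L)\oplus N$ and $V^*=d\xi^*(L)\oplus N^*$, and $N,N^*$ are mutually dual spaces of dimension $k$. The next lemma is a global form of \cite[Theorem 2.2]{Marugame}.

\begin{lem}\label{lem:ext}
If a function $\D$ of the form \eqref{eq:pair} induces $(g,\nabla)$ and $\xi$ is an embedding, then $\D$ is the divergence of a flat extension of $(U,g,\nabla)$ of dimension $\dim V$.
\end{lem}
\begin{proof}
Fix a Euclidean norm on $V$. On a tubular neighborhood of $\xi(U)$, define
\[
\Psi(\xi(p)+\nu)=\psi(p)+\la\nu,\xi^*(p)\ra+\tfrac12|\nu|^2\qquad(\nu\in N_p).
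\]
Since the first derivatives of $\D$ vanish on the diagonal, $d\psi=\la d\xi,\xi^*\ra$. Hence $d\Psi=\xi^*$ along $\xi(U)$, and differentiation gives $\operatorname{Hess}\Psi(X\xi,v)=\la v,X\xi^*\ra$. So the Hessian on $d\xi(L)\oplus N$ is $g\oplus|\cdot|^2$, and it is positive definite on a smaller neighborhood. The Bregman divergence of $\Psi$ restricts to $\D$, and the induced connection is $\nabla$ by \eqref{eq:lauritzen}.
\end{proof}

The second fundamental forms of a dual pair are the symmetric tensors
\[
h(X,Y)=XY\xi-(\nabla_XY)\xi\in N,\qquad h^*(X,Y)=XY\xi^*-(\nabla^*_XY)\xi^*\in N^*.
\]
They satisfy
\begin{equation}\label{eq:four}
-\D[XY|ZZ']=\la XY\xi,ZZ'\xi^*\ra=g(\nabla_XY,\nabla^*_ZZ')+\la h(X,Y),h^*(Z,Z')\ra .
\end{equation}
Differentiate $g(\nabla_YZ,Z')=\la YZ\xi,Z'\xi^*\ra$ along $X$, use \eqref{eq:four}, and antisymmetrize in $X,Y$. This gives the Gauss equation for the curvature $R$ of $\nabla$ (cf.\ \cite{Marugame}):
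\begin{equation}\label{eq:gauss}
g(R(X,Y)Z,Z')=\la h(Y,Z),h^*(X,Z')\ra-\la h(X,Z),h^*(Y,Z')\ra .
\end{equation}

We call tangent vectors $(X_1,\dots,X_r)$ at $p$ \emph{regular} if both maps
\[
Z\mapsto(h(X_j,Z))_j\in N^r,\qquad Z\mapsto(h^*(X_j,Z))_j\in(N^*)^r
\]
are surjective. This is an open condition. For the first map it means that $\sum_j\la h(X_j,\cdot),c^j\ra=0$ with $c^j\in N^*$ forces all $c^j=0$. Here $\la h,c\ra$ is the Hessian of the function $\la\xi,c\ra$ at its critical point $p$, so it may be computed in any coordinates.

\begin{prop}\label{prop:rigid}
Let $(\xi,\xi^*)$ and $(\zeta,\zeta^*)$ be dual pairs for $(U,g,\nabla)$, of codimensions $k$ and $k'$.
\begin{enumerate}
\item If $(\xi,\xi^*)$ has a regular pair of vectors at some point, then $k'\geq k$.
\item Suppose that $k'=k$, that $U$ is connected, that $\xi$ is real analytic, and that $(\xi,\xi^*)$ has regular triples on a dense open set $U_0\subset U$. Then there is a constant linear isomorphism $A$ with $d\zeta=A\,d\xi$ and $d\xi^*=A^Td\zeta^*$. In particular, the two divergences coincide.
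\end{enumerate}
\end{prop}
\begin{proof}
(1) By \eqref{eq:gauss}, $R(X_1,X_2)$ has rank $2k$ for a regular pair. By the same equation for $\zeta$, its rank is at most $2k'$.

(2) We mark the objects belonging to $(\zeta,\zeta^*)$ with a prime. Take a regular triple at a point of $U_0$, and write $h_j=h(X_j,\cdot)$, and similarly for the other forms. For $i\neq j$ the operator $R(X_i,X_j)$ has rank $2k$, so $(X_i,X_j)$ is also regular for $(\zeta,\zeta^*)$. Its kernel is
\[
\ker h_i\cap\ker h_j=\ker h_i'\cap\ker h_j' .
\]
Regularity of the triple gives $\ker h_1=(\ker h_1\cap\ker h_2)+(\ker h_1\cap\ker h_3)$, so $h_1'$ vanishes on $\ker h_1$. In this way we get isomorphisms $\Phi_j,\Phi_j^*$ with $h_j'=\Phi_jh_j$ and $h_j'^*=\Phi_j^*h_j^*$. Now \eqref{eq:gauss} shows that $\la\Phi_j\nu,\Phi_i^*\nu^*\ra=\la\nu,\nu^*\ra$ for $i\neq j$. Taking $i=3$, we find $\Phi_1=\Phi_2$. Let $X_1$ vary in an open set, with $X_2,X_3$ fixed. It follows that $h'=\Phi_2h$.

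Define $A$ at this point by $A(X\xi)=X\zeta$ and $A|_N=\Phi_2$. Pairing with $d\xi(L)$ and with $N$ shows that $d\xi^*=A^Td\zeta^*$. Moreover, $A$ sends the first and second derivatives of $\xi$ to those of $\zeta$. These derivatives span $V$, so $A$ is uniquely determined and smooth on $U_0$. Differentiating $A(Y\xi)=Y\zeta$ and $A(YZ\xi)=YZ\zeta$ along coordinate fields, we obtain
\[
(XA)(Y\xi)=0,\qquad (XA)h(Y,Z)=(YA)h(X,Z).
\]
For a regular pair $(X,Y)$, we can choose $Z$ with $h(X,Z)=0$ and with $h(Y,Z)$ arbitrary. Thus $XA=0$ for an open set of vectors $X$, and $A$ is locally constant on $U_0$.

No nonzero linear function of $\xi$ is constant on $U$. By analyticity, the derivatives of $\xi$ of positive order therefore span $V$ at every $p\in U$. Choose a basis among them. The linear map that sends this basis to the corresponding derivatives of $\zeta$ is smooth near $p$ and equals $A$ on $U_0$. By density it is constant near $p$. Hence $A$ is constant on $U$. Finally, $d\xi$ and $d\xi^*$ determine the mixed derivative of $\D(p,q)$ in $p$ and $q$. This determines $\D$, which vanishes to first order on the diagonal.
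\end{proof}

\section{The $\alpha$-connections and the minimal extension}

To find regular vectors we use Edmonds' theorem \cite{Edmonds}: a matroid on a finite set $J$ with rank function $\operatorname{rk}$ has $t$ disjoint bases if and only if $|J\setminus A|\geq t(\operatorname{rk}J-\operatorname{rk}A)$ for all $A\subset J$. The passage from disjoint bases to generic vectors is familiar from the rigidity of frameworks \cite{Whiteley}. Here the vectors must in addition be circulations.

\begin{lem}\label{lem:circ}
Let $t\geq2$, and suppose that the split graph is $2t$-edge-connected. Then there are $X_2,\dots,X_t\in L$ such that, for all $\eta$ in a dense open subset of $M$,
\[
\gamma^1\eta+\gamma^2X_2+\dots+\gamma^tX_t=0,\quad \gamma^j\in K\qquad\Longrightarrow\qquad\gamma^1=\dots=\gamma^t=0 .
\]
\end{lem}
\begin{proof}
Let $K'\subset\R^\I$ be a subspace and let $J\subset\I$. We say that $v=(v^1,\dots,v^t)\in(\R^\I)^t$ \emph{separates $K'$ on $J$} if the map
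\[
\textstyle (K')^t\to\R^J,\qquad(\gamma^j)_j\mapsto\big(\sum_j\gamma^jv^j\big)\big|_J
\]
is injective. This is a Zariski open condition on $v$. Put $K'_A=\{\gamma\in K'\mid\gamma|_A=0\}$, and suppose that
\begin{equation}\label{eq:edmonds}
|J\setminus A|\geq t\dim K'_A\qquad\text{for all }A\subset J.
\end{equation}
By Edmonds' theorem, the coordinate functions indexed by $J$ contain $t$ disjoint bases of the dual space of $K'$. The indicator vectors of these bases separate $K'$ on $J$, and hence so does a generic $v$.

We verify \eqref{eq:edmonds} in two cases. Let $p$ be the number of connected components of the spanning subgraph with arcs $A$, directions being ignored. If $p\geq2$, at least $tp$ arcs join different components. Since $\dim(C^\perp)_A=p-1$, the inequality holds for $K'=C^\perp$ and $J=\I\setminus\{i\}$, for each $i\in\I$.

The second case is $K'=K$ and $J=\I$. Since $\dim K_A\leq p$, we may assume that $p=1$ and $K_A\neq0$. Then some element of $1_\X+C^\perp$ vanishes on $A$. Its sum over every directed cycle is positive, so $A$ contains no directed cycle. Consequently there is a state $x$ such that, for every $(x,y)\in\E$, one of the arcs $(x,y)$ and $y$ is missing from $A$; otherwise one could walk in $A$ forever. The state $x$ has at least $2t-1$ successors, because $x^+$ has degree at least $2t$. Thus $|\I\setminus A|\geq2t-1\geq t$, as required.

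Choose $v$ that separates $K$ on $\I$ and separates $C^\perp$ on every $\I\setminus\{i\}$. By transposition, the linear map
\[
\R^\I\to(\R^\I/C)^t,\qquad s\mapsto(sv^1,\dots,sv^t)
\]
is surjective on each hyperplane $\{s_i=0\}$. So its kernel lies in none of these hyperplanes, and contains a vector $s$ with no zero component. Then $(sv^1,\dots,sv^t)$ belongs to $C^t$ and still separates $K$ on $\I$.

The separating tuples therefore form a nonempty Zariski open subset of $C^t$, which is stable under $GL_t(\R)$. It contains a tuple $(u,X_2,\dots,X_t)$ with $\sum_xu_x=1$ and $X_j\in L$. We may then replace $u$ by any point of the affine hull of $M$ outside a proper algebraic subset.
\end{proof}

For $\alpha\neq\pm1$, define
\begin{equation}\label{eq:Dalpha}
\D^{(\alpha)}(w,w')=\frac1{a(1-a)}\sum_{x\in\X}\mu_w(x)^a\mu_{w'}(x)^{1-a}
\Big(1-\sum_{y:(x,y)\in\E}w(x,y)^aw'(x,y)^{1-a}\Big).
\end{equation}
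This is the $\alpha$-divergence of the edge measures minus that of the stationary distributions. It is also a positive combination of the $\alpha$-divergences of the rows, so it is nonnegative and vanishes only for $w=w'$.

\begin{thm}\label{thm:alpha}
Let $\alpha\neq\pm1$.
\begin{enumerate}
\item $(\W,g,\nabla^{(\alpha)})$ has a flat extension of dimension $|\E|+|\X|$ with divergence $\D^{(\alpha)}$.
\item If the split graph is $6$-edge-connected, then for every nonempty open $U\subset\W$, every flat extension of $(U,g,\nabla^{(\alpha)})$ has dimension at least $|\E|+|\X|$.
\item If the split graph is $8$-edge-connected, every such extension of dimension $|\E|+|\X|$ has divergence $\D^{(\alpha)}$. Near each point of $U$ it has affine coordinates that restrict to $(\eta_i^a)_{i\in\I}$.
\end{enumerate}
\end{thm}
\begin{proof}
Put $V=\R^\I$, $\xi=\eta^a/a$ and $\xi^*=\epsilon\eta^{1-a}/(1-a)$. Then $\D^{(\alpha)}(w,w')=-\la\xi(w),\xi^*(w')\ra$. For constant vector fields,
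\[
\la X\xi,Y\xi^*\ra=g(X,Y),\qquad \la XY\xi,Z\xi^*\ra=(a-1)T(X,Y,Z).
\]
So $\D^{(\alpha)}$ induces $(g,\nabla^{(\alpha)})$ by \eqref{eq:alpha}, and (1) follows from Lemma \ref{lem:ext}.

A covector $c$ lies in $N^*$ exactly when $\gamma:=c\eta^{a-1}$ lies in $K$, and then
\[
\la h(X,Z),c\ra=(a-1)\sum_i\gamma_iX_iZ_i/\eta_i .
\]
Take $\eta,X_2,\dots,X_t$ as in Lemma \ref{lem:circ}. If $\sum_{j\geq2}\la h(X_j,\cdot),c^j\ra$ vanishes on $L$, then $\gamma^1:=-\sum_{j\geq2}\gamma^jX_j/\eta$ belongs to $K$. The lemma gives $c^j=0$ for all $j$. The same argument applies to $h^*$, with $\gamma=c\epsilon\eta^{-a}$ and the factor $-a$ in place of $a-1$. Thus $(X_2,\dots,X_t)$ is regular on a dense open subset of $\W$. Apply Proposition \ref{prop:rigid} on small connected open subsets of $U$. With $t=3$ we obtain (2), and with $t=4$ we obtain (3).
\end{proof}

\begin{exam}
For the complete graph with $n\geq3$ states, the split graph is $K_{n,n}$ with an additional perfect matching, which is $(n+1)$-edge-connected. So (2) applies for $n\geq5$, and (3) for $n\geq7$.

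The theorem also covers sparse graphs. Suppose that all in- and out-degrees are at least $2t-1$, and that the underlying undirected graph is $2t$-connected. Consider a cut of the split graph. If each side contains both copies of some state, Menger's theorem gives $2t$ crossing arcs. Otherwise one side consists of copies of $s\geq1$ distinct states. Then the $s$ arcs of these states cross the cut, and so do at least $(2t-1)-(s-1)$ further arcs at any one of the copies. Hence the split graph is $2t$-edge-connected.

Chains of order at least two on $q$ letters live on a de Bruijn graph, whose underlying undirected graph is $(2q-2)$-connected \cite{EH}. So (2) applies to them for $q\geq5$, and (3) for $q\geq7$.
\end{exam}

\begin{rem}\label{rem:mix}
Let $\theta$ be the natural parameter of $\W$, and regard $\eta$ as its dual coordinate in $\R^m$. The function
\[
\D_{\rm mix}(w,w')=a\D_{\rm KL}(w,w')+(1-a)\D_{\rm KL}(w',w)
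\]
induces $(g,\nabla^{(\alpha)})$. It has the form \eqref{eq:pair} with $\xi=(\eta,\theta)$ and $\xi^*=(a\theta,(1-a)\eta)$. This is Marugame's extension of dimension $2m$. Since $2m<|\E|+|\X|$ when $|\E|<3|\X|$, some hypothesis on the graph is necessary in (2).
\end{rem}

\section{Markov embeddings and the invariant extension}

We recall the definition of \cite{WW}. Let $(\X',\E')$ be another strongly connected graph, and let $\kappa:\X'\to\X$ be a surjection that maps $\E'$ onto $\E$. Let $\Lambda$ be positive on $\E'$ and zero elsewhere, with $\sum_{y'\in\kappa^{-1}(y)}\Lambda(x',y')=1$ whenever $(\kappa x',y)\in\E$. The associated \emph{Markov embedding} is
\[
\Lambda_*w(x',y')=w(\kappa x',\kappa y')\Lambda(x',y').
\]
Its differential pulls scores back by $\kappa$. If $\kappa$ maps the successors of each $x'$ bijectively onto those of $\kappa x'$, we can take $\Lambda=1$ on $\E'$, and we call $\kappa$ a \emph{covering}.

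\begin{dfn}
An \emph{invariant $\alpha$-divergence} assigns to each strongly connected graph a smooth function $\D$, defined near the diagonal and inducing $(g,\nabla^{(\alpha)})$, such that $\D(\Lambda_*w,\Lambda_*w')=\D(w,w')$ near the diagonal for every Markov embedding.
\end{dfn}

Since $\D_{\rm KL}$ is invariant \cite[Lemma 4.1]{WW}, so is $\D_{\rm mix}$.

\begin{thm}\label{thm:inv}
Let $\alpha\neq\pm1$, and let $\D$ be an invariant $\alpha$-divergence. Suppose that, on the complete graph with $n\geq11$ states, $\D$ is the divergence of a flat extension of $\W$. Then this extension has dimension at least $2\dim\W=2n(n-1)$. The bound is attained by $\D_{\rm mix}$.
\end{thm}

The last assertion follows from Remark \ref{rem:mix} and Lemma \ref{lem:ext}. The rest of this section proves the bound, using only invariance under coverings.

The difference $\D_{\rm mix}-\D$ vanishes to third order along the diagonal, because a leading Taylor term of order two or three would change the metric or the connection. Therefore
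\[
Q(X,Y,Z,Z'):=\frac{(\D_{\rm mix}-\D)[XY|ZZ']}{a(1-a)}
\]
is a totally symmetric tensor. It is defined on every graph and is preserved by Markov embeddings. For constant vector fields on $M$ we have $\D_{\rm mix}[XY|ZZ']=0$, since $\D_{\rm KL}(w,w')$ is affine in $\eta$ up to a function of $w$ alone. By \eqref{eq:alpha} and \eqref{eq:four},
\[
\Theta(X\cdot Y,Z\cdot Z'):=g(T_{XY},T_{ZZ'})-Q(X,Y,Z,Z')=-\frac{\la h(X,Y),h^*(Z,Z')\ra}{a(1-a)} .
\]
Here $X\cdot Y$ denotes the product in $\Sym^2L$. We regard $\Theta$ and $Q$ as symmetric bilinear forms on $\Sym^2L$, and write $\omega\mapsto T_\omega$ for the linear extension of $X\cdot Y\mapsto T_{XY}$. The rank of $\Theta$ is at most the codimension of the extension.

From now on we work at the uniform point $w\equiv1/n$ of the complete graph. \emph{We assume that $\Theta$ has rank less than $m=n(n-1)$ there}, and derive a contradiction.

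Let $H\subset\R^\X$ be the space of functions with sum zero, and write $(p\otimes q)(x,y)=p(x)q(y)$. We identify tangent vectors with their scores. Then $L=\R^\X\otimes H$ and $g(X,Y)=\Ex[XY]$, where $\Ex$ is the uniform average and $XY$ is the pointwise product. The symmetric group $\mathfrak S_n$ preserves $T$, $Q$ and $\Theta$. So
\[
\Mod:=\Sym^2L/\ker\Theta
\]
is an $\mathfrak S_n$-module of dimension less than $m$. We label irreducible modules by partitions, as in \cite{Sagan}.

\begin{lem}\label{lem:odd}
Every irreducible constituent of $\Mod$ occurs in $\R^\X\otimes\R^\X$. If $\omega\in\Sym^2L$ is odd under each of three disjoint transpositions, then $Q(\omega,\cdot)=0$.
\end{lem}
\begin{proof}
Since $\Sym^2L\subset(\R^\X)^{\otimes4}$, its constituents have first row of length at least $n-4$. There are eight partitions with first row $n-3$ or $n-4$. For $n\geq11$, the hook length formula gives each of them dimension at least $n(n-1)(n-5)/6\geq m$. The remaining ones are $[n]$, $[n-1,1]$, $[n-2,2]$ and $[n-2,1,1]$, and all four occur in $\R^\X\otimes\R^\X$.

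A function of $(x,y)$ that is odd under three disjoint transpositions is zero, since one of them fixes both $x$ and $y$. So the image of $\omega$ in $\Mod$ vanishes, and so does $T_\omega\in L$. The definition of $\Theta$ gives $Q(\omega,\cdot)=0$.
\end{proof}

Fix four disjoint transpositions $\tau_i=(x_i\,y_i)$, and put $f_i=(1_{x_i}-1_{y_i})/\sqrt2\in H$.

\begin{lem}\label{lem:quartic}
There is a constant $c$ such that $Q(B_1,B_2,B_3,B_4)=c\,\Ex[B_1B_2B_3B_4]$ for all $B_1,\dots,B_4\in H\otimes H$.
\end{lem}
\begin{proof}
Consider the graph on $\X\times\Z_5$ with all edges $((x,l),(y,l+1))$. Its projection to $\X$ is a covering. A score at its uniform point consists of five matrices with zero row sums, and the pullback of $B$ is $(B,\dots,B)$. The quartic form of $Q$ at this point is invariant under the group $\mathfrak S_n^5$, which permutes the states of each level independently. By orthogonal projection we extend it to an invariant polynomial of five arbitrary matrices.

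An invariant polynomial is a combination of orbit sums of monomials. It follows that $Q(B,B,B,B)$ is a combination of sums
\[
\sum_{\phi}\ \prod_{(i,j)\in\Gamma}B(\phi(i),\phi(j)).
\]
Here $\Gamma$ is a directed multigraph with four edges and no isolated vertex, whose vertices have levels in $\Z_5$ that increase by one along each edge. The sum is over all maps $\phi$ from the vertices of $\Gamma$ to $\X$. (An orbit sum requires $\phi$ to be injective on each level, and inclusion--exclusion removes this restriction.)

Let $B\in H\otimes H$. Then the sum vanishes if $\Gamma$ has a vertex of degree one. The levels exclude loops, pairs of opposite edges and triangles, and a quadrilateral must have two edges in each sense. So $\Gamma$ is a quadruple edge, a pair of double edges that are disjoint or share one vertex, or one of two quadrilaterals. Put $r(x)=\sum_yB(x,y)^2$ and $s(y)=\sum_xB(x,y)^2$. We obtain
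\begin{align*}
Q(B,B,B,B)={}&c_0\sum B(x,y)^4+c_1\Big(\sum r\Big)^2+c_2\sum r^2+c_3\sum s^2+c_4\sum rs\\
&+c_5\operatorname{tr}(BB^TBB^T)+c_6\operatorname{tr}(BBB^TB^T),
\end{align*}
with matrix products inside the traces.

Let $u=f_1^2-f_4^2$. This is a unit vector of $H$ which is even under all $\tau_i$. Let $(p,p',q,q')$ be any arrangement of $f_1,f_2,f_3,f_4$, or of $f_1,f_2,f_3,u$. These four vectors are orthonormal, and $(p\otimes p')\cdot(q\otimes q')$ is odd under $\tau_1,\tau_2,\tau_3$. Take $B=t_1\,p\otimes p'+t_2\,q\otimes q'$. The coefficient of $t_1^2t_2^2$ vanishes by Lemma \ref{lem:odd}. The traces do not contribute to it, by orthogonality. Neither does the first term, because $pq=0$ or $p'q'=0$. Hence
\[
2c_1+2c_2\sum p^2q^2+2c_3\sum p'^2q'^2+c_4\sum(p^2q'^2+q^2p'^2)=0 .
\]
The first set of vectors gives $c_1=0$. In the second set only $f_1$ and $u$ have overlapping supports. Placing them at $(p,q)$, at $(p',q')$ and at $(p,q')$ gives $c_2=c_3=c_4=0$.

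Write $f_{ij}=f_i\otimes f_j$. Lemma \ref{lem:odd} applies to $f_{12}\cdot f_{34}$. For
\[
B=t_1f_{12}+t_2f_{34}+t_3f_{14}+t_4f_{32}
\]
the coefficient of $t_1t_2t_3t_4$ is $4c_5$, so $c_5=0$. For $B=t_1f_{12}+t_2f_{34}+t_3f_{24}+t_4f_{13}$ it is $2c_6$, so $c_6=0$. Polarization finishes the proof.
\end{proof}

The next lemma passes from $H\otimes H$ to directions that move the stationary distribution. Let $\mathcal A$ be the space of functions on $\X$ that are even under $\tau_1$ and $\tau_2$.

\begin{lem}\label{lem:flip}
For all $p,p',q,q'\in\mathcal A$ we have $Q(p\otimes f_1,\,p'\otimes f_1,\,q\otimes f_2,\,q'\otimes f_2)=0$.
\end{lem}
\begin{proof}
Let $O\subset\X$ be an orbit of the group generated by $\tau_1$ and $\tau_2$. Put $\pi_x=\tau_1$ and $\sigma(x)=-1$ for $x\in O$, and $\pi_x=\mathrm{id}$ and $\sigma(x)=1$ otherwise. Consider the graph on $\X\times\X$ with edges $((x,y),(y,z))$. Both
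\[
\kappa_1(x,y)=y\qquad\text{and}\qquad\kappa_2(x,y)=\pi_xy
\]
are coverings of the complete graph, and they lift the uniform point to the same point. The pullback of $p\otimes f_1$ by $\kappa_2$ is $p(\pi_xy)f_1(\pi_yz)=\sigma(y)p(y)f_1(z)$. This is the pullback of $(\sigma p)\otimes f_1$ by $\kappa_1$. The two pullbacks of $q\otimes f_2$ agree.

The expression in the lemma is therefore unchanged when $(p,p')$ is replaced by $(\sigma p,\sigma p')$. As $O$ is arbitrary, it vanishes when $p$ and $p'$ are indicators of different orbits. So it depends on $(p,p')$ only through $pp'$, and linearly. The same holds for $(q,q')$.

The indicator of an orbit $O$ is a product of two elements of $\mathcal A\cap H$. Namely, it equals $(1_O-\lambda'1_{O'})(1_O-\lambda''1_{O''})$ for two further orbits and suitable constants. We may thus assume that $p,p',q,q'\in H$. Then Lemma \ref{lem:quartic} applies, and gives zero because $f_1f_2=0$.
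\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
For a score $X$, put $\bar X(y)=\frac1n\sum_xX(x,y)$. Differentiating the stationarity equation at the uniform point shows that the derivative of $\log\eta_x$ in the direction $X$ is $\bar X(x)$. So the derivative of $\log\eta_{xy}$ is $X(x,y)+\bar X(x)$.

Let $X\in L$ and $Y\in H\otimes H$, so that $\bar Y=0$. Decompose
\[
\beta:=(X+\bar X\otimes1)Y=\beta_0+\beta_1\otimes1+1\otimes\beta_2+\beta_{12},
\]
with $\beta_0\in\R$, $\beta_1,\beta_2\in H$ and $\beta_{12}\in H\otimes H$. We have $T(X,Y,Z)=\Ex[\beta(Z+\bar Z\otimes1)]$ and $Z-1\otimes\bar Z\in H\otimes H$. Therefore
\begin{equation}\label{eq:T}
T_{XY}=\beta_{12}+1\otimes(\beta_1+\beta_2).
\end{equation}

Since $1_x=(1_x-1_y)(1_x-1_z)$ for distinct $x,y,z$, the linear map $X\cdot Y\mapsto\beta=XY$ sends $\Sym^2(H\otimes H)$ onto $\R^\X\otimes\R^\X$. By \eqref{eq:T} and Lemma \ref{lem:quartic}, the restriction of $\Theta$ to $\Sym^2(H\otimes H)$ is the pullback of the quadratic form
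\[
(1-c)\,\Ex[\beta_{12}^2]+\Ex[(\beta_1+\beta_2)^2]-c\big(\beta_0^2+\Ex[\beta_1^2]+\Ex[\beta_2^2]\big).
\]
If $c\neq1$, this form is definite on the subspace $\beta_0=0$, $\beta_1=0$. That subspace has dimension $(n-1)^2+(n-1)=m$, contrary to our assumption. So $c=1$, and the form is $2\Ex[\beta_1\beta_2]-\beta_0^2$, which is nondegenerate on $\R\oplus H\oplus H$. Hence $\Mod$ contains $[n]$ at least once and $[n-1,1]$ at least twice.

Choose $v\in H$ equal to one on $\{x_1,y_1,x_2,y_2\}$, and put
\[
\omega_\pm=(1\otimes f_1)\cdot(v\otimes f_2)\pm(1\otimes f_2)\cdot(v\otimes f_1).
\]
By \eqref{eq:T}, $T_{\omega_\pm}=f_1\otimes f_2\pm f_2\otimes f_1$. By Lemma \ref{lem:flip}, $Q(\omega_\pm,\omega_\pm)=0$. Thus $\Theta(\omega_\pm,\omega_\pm)>0$, and the image of $\omega_\pm$ in $\Mod$ is nonzero.

This image is odd under $\tau_1$ and $\tau_2$, and has sign $\pm$ under $(x_1\,x_2)(y_1\,y_2)$. So some irreducible constituent of $\Mod$ contains a nonzero vector with these signs. Embed that constituent in $\R^\X\otimes\R^\X$ by Lemma \ref{lem:odd}. There, the only vectors with these signs are the multiples of $f_1\otimes f_2\pm f_2\otimes f_1$. They generate $[n-2,2]$ for the upper sign and $[n-2,1,1]$ for the lower sign. Both modules therefore occur in $\Mod$, and
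\[
\dim\Mod\geq1+2(n-1)+\frac{n(n-3)}2+\frac{(n-1)(n-2)}2=n(n-1).
\]
This contradicts our assumption. The codimension of the extension is thus at least $m$.
\end{proof}

\section{$F$-divergences and the positive transition measures}

Let $F$ be a smooth, strictly convex function on $(0,\infty)$ with $F(1)=F'(1)=0$ and $F''(1)=1$. Nakajima's $F$-divergence restricts to $\W$ as
\[
\D_F(w,w')=\sum_{e\in\E}\eta_eF(w'_e/w_e).
\]
It induces $g$ and a connection $\nabla^F$, which depends only on the number $b:=-1-F'''(1)$. For $b=1$ this is the flat connection $\nabla^{(m)}$, which is the case extended in \cite{Nakajima}.

\begin{thm}\label{thm:F}
Suppose that every state has at least four successors, and let $U\subset\W$ be open and nonempty. The least dimension of a flat extension of $(U,g,\nabla^F)$ is
\begin{enumerate}
\item $|\E|$, if $F'''(1)\neq-2,-1$;
\item $|\E|-1$, if $F'''(1)=-1$ and every state has a loop.
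\end{enumerate}
\end{thm}
\begin{proof}
In case (1) we have $b\neq0,1$, and we may take $F(t)=(b+(1-b)t-t^{1-b})/(b(1-b))$. Then $\D_F$ has the form \eqref{eq:pair} with
\[
V=\R^\E,\qquad \xi_{xy}=\eta_xw_{xy}^b/b,\qquad \xi^*_{xy}=w_{xy}^{1-b}/(1-b).
\]
In case (2) we have $b=0$, and we may take $F(t)=t\log t-t+1$. Let $\mathcal R\subset\R^\E$ be the space of functions of the first variable $x$ alone, and fix $w^0\in\W$. Then $\D_F$ has the form \eqref{eq:pair} with $V=(\R^\E/\mathcal R)\oplus H$, $V^*=\mathcal R^\perp\oplus(\R^\X/\R)$ and
\[
\textstyle\xi=\big([\eta_x\log w_{xy}],\ \mu_w-\mu_{w^0}\big),\qquad
\xi^*=\big(w-w^0,\ [-\sum_yw_{xy}\log w_{xy}]\big).
\]
In both cases $\xi$ determines each row of $w$ smoothly up to a factor, and hence determines $w$. So $\xi$ is an embedding, and Lemma \ref{lem:ext} gives the upper bounds. By Proposition \ref{prop:rigid}, it remains to find regular pairs on a dense set.

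For each $x$, choose distinct successors $z_0(x),\dots,z_3(x)$. For $j=1,2$, let $X_j$ be a tangent vector whose score in each row $x$ is nonzero exactly at $z_j(x)$ and $z_3(x)$. We use the following observation for $\gamma^1,\gamma^2\in\R^\E$:
\begin{equation}\label{eq:support}
\sum_{e}\eta_e\big(\gamma^1S^{X_1}+\gamma^2S^{X_2}\big)_eS_e^Z=0\ \text{ for all }Z
\quad\Longrightarrow\quad\gamma^j(x,z_j(x))=0\ \text{ for all }x,j.
\end{equation}
Indeed, the hypothesis says that the bracket belongs to $\mathcal R$. It vanishes at each $(x,z_0(x))$, so it is zero. Now evaluate it at $(x,z_j(x))$.

We first treat $h^*$, computing in the coordinates $w$. In case (1), an element of $N$ has the form $(\lambda_xw_{xy}^b)$ with $\lambda\in\R^\X$. In case (2), it is determined by its component $\lambda\in H$. In both cases its pairing with $h^*(X,Z)$ is a nonzero constant times $\sum\lambda_xw_{xy}S^X_{xy}S^Z_{xy}$. So \eqref{eq:support}, with $\gamma_{xy}=\lambda_x/\eta_x$, gives the required surjectivity at every point.

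Next we treat $h$. Take an element of $N^*$, let $c$ be its component in $\R^\E$, and put $\gamma=cw^{b-1}$. Computing in the coordinates $\eta$, we find that its pairing with $h(X,Z)$ is
\[
(b-1)\sum_e\eta_e\gamma_eS^X_eS^Z_e .
\]
Its pairing with $Z\xi$ has the form $\sum_e\gamma_eZ_e+\sum_x\gamma'_xZ_x$ and vanishes on $L$. So $(\gamma,\gamma')\in K$, which means that
\[
\gamma_{xy}+\gamma'_x=\rho_y-\rho_x+c_0\qquad\text{for some }\rho\in\R^\X,\ c_0\in\R .
\]
Put $\bar\gamma_x=\sum_yw_{xy}\gamma_{xy}$. In case (1), $\gamma'=(1-b)\bar\gamma/b$. In case (2), $\bar\gamma=0$ because $c\in\mathcal R^\perp$. Let $P$ be the transition matrix of $w$. Averaging over $y$ and eliminating $\gamma'$, we get in both cases
\begin{equation}\label{eq:gamma}
\gamma_{xy}=\rho_y-b\rho_x-(1-b)(P\rho)_x+bc_0 .
\end{equation}
If $\gamma=0$, the element of $N^*$ is zero. This is clear in case (1). In case (2) its remaining component is then the class of $\gamma'$, and the loops show that $\gamma'$ is constant.

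Let $\Pi_j$ be the matrix with $(\Pi_j\rho)_x=\rho_{z_j(x)}$. The matrix $\Pi_j-bI-(1-b)P$ kills constants, so it acts on $\R^\X/\R$. Its determinant there is a polynomial in $P$ on the affine hull of $\W$. Let $P_0$ be the transition matrix of any point of $\W$. Substitute $P=(\Pi_j-bP_0)/(1-b)$ in case (1), and $P=\Pi_j+I-P_0$ in case (2); both lie in the affine hull. The matrix becomes a nonzero multiple of $P_0-I$. This is invertible on $\R^\X/\R$, since the Perron--Frobenius root is simple. So the two determinants are nonzero on a dense open subset of $\W$.

At a point of this subset, suppose that $\gamma(x,z_j(x))=0$ for all $x$. By \eqref{eq:gamma}, $\rho$ is constant. Then $\gamma$ is constant, and hence zero. Together with \eqref{eq:support}, this shows that $(X_1,X_2)$ is regular.
\end{proof}

\section{Discussions}

\subsection{Minimality and invariance}
For the simplex, the smallest flat extension of an $\alpha$-connection can be chosen invariant. On a complete graph with $n\geq11$ states and for $\alpha\neq\pm1$, these two requirements are incompatible. The first costs $2n$ extra dimensions and forces the divergence $\D^{(\alpha)}$, while the second costs $n(n-1)$. In particular, $\D^{(\alpha)}$ on such a graph is not part of any invariant $\alpha$-divergence.

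Nakajima's $F$-divergences avoid this conflict by changing the connection. They are invariant on $\W$: a Markov embedding pulls back the ratio $w'/w$, and $\kappa$ pushes the edge measure of $\Lambda_*w$ forward to that of $w$. So the extensions in Theorem \ref{thm:F} have invariant divergences, although their codimension is only $n$ or $n-1$.

\subsection{One space for all $\alpha$}
The orthant $(0,\infty)^\I$ with potential $\sum_i\epsilon_i\eta_i\log\eta_i$ is a product of half-lines, so all its $\alpha$-connections are flat. It contains $M$ as an affine section, just as Amari's cone contains the simplex. However, its metric has signature $(|\E|,|\X|)$. Lemma \ref{lem:ext} restores positivity for one $\alpha$ at a time.

When the split graph is $8$-edge-connected, no Riemannian space of this dimension serves all $\alpha$ at once. Its Levi-Civita connection would be flat, so Euclidean coordinates $\zeta$ would give a dual pair $(\zeta,\zeta)$ for $\alpha=0$. Proposition \ref{prop:rigid} would then yield $A^TA=\operatorname{diag}(\epsilon)$, which is impossible. We have not determined the least dimension of such a Riemannian space.

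\subsection{Other graphs}
We do not claim that the thresholds in our hypotheses are optimal. Our argument for Theorem \ref{thm:alpha}(2) needs $|\E|\geq5|\X|$, while Remark \ref{rem:mix} shows that the conclusion fails for $|\E|<3|\X|$. The range in between remains open. So does the question of which graphs, other than large complete ones, satisfy the conclusion of Theorem \ref{thm:inv}.

\end{document}
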